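# Accelerated quadratic bound methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic bound methods fit a log-linear model by solving one reweighted least-squares problem per pass through the data. We determine how fast such an iteration can converge. Suppose that there are $n$ labels, and that the starting point and a reference parameter both give every label probability at least $e^{-R}$ on the training inputs. We construct a method that, given $R$, comes within $O(nR/k^2)$ of the regularized log loss of the reference in $k$ passes. The constant does not depend on the sample size, the dimension or the conditioning. Accelerating a fixed quadratic bound gives $O(nR^2/k^2)$. The same method attains $O(R/k^2)$ for linear prediction with any convex $1$-Lipschitz loss, smooth or not, when the predictions of the reference are bounded by $R$. It uses only $O(\log k)$ curvature matrices, and each can be built from a small batch. For $20\log(15k)\le R\le k^2/n$, we prove that both rates are optimal up to a constant among methods that weight an example only by its label and its past scores.

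## 1 Introduction

Many algorithms for maximum likelihood estimation repeat one operation: they weight the examples according to their current scores and solve the resulting least-squares problem. Newton's method does this, and so do the bound methods of Jaakkola and Jordan [3] and of Jebara and Choromanska [2]. The appeal of these bounds is that they flatten on confidently scored examples. At score $s$ the curvature of the logistic bound is of order $1/|s|$, whereas the curvature of Böhning's bound [4] is constant.

Aravkin, Choromanska, Jebara and Kanevsky [1] proposed semistochastic bound methods, which estimate the curvature from a small batch, and reported good performance per pass. Their analysis uses only the extreme eigenvalues of the curvature matrix, so it does not show what is gained from the flatter bound. A recent analysis of the Jaakkola–Jordan iteration [5] is local. We ask for the best global rate that reweighting can deliver, with no assumption on the sample size $T$, the dimension $d$ or the conditioning.

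The natural parameter is the range $R$ of the scores of a good solution, which is invariant under linear changes of the features. Let $\varepsilon$ be the target error in the average loss. Nesterov's method [6], preconditioned with Böhning's bound, needs $O(R\sqrt{n/\varepsilon})$ passes. For a nonsmooth loss such as the hinge, smoothing [7] needs $O(R/\varepsilon)$.

Second-order methods offer other guarantees. Put $B=\|\theta^*\|\max_j\|x_j\|$. This bounds the scores and can be arbitrarily larger than they are. Ball acceleration [8] solves logistic regression with $\tilde O(B^{2/3})$ linear systems, and after smoothing it handles the hinge loss with $\tilde O((B/\varepsilon)^{2/3})$. Width-reduced and interior point methods [9, 10, 11] have iteration counts that grow polynomially with $T$ or $d$.

We prove the following.

* For log-linear models, $O(\sqrt{nR/\varepsilon})$ passes suffice (Theorem 2).
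* For every convex $1$-Lipschitz loss of a linear prediction, $O(\sqrt{R/\varepsilon})$ passes suffice (Theorem 3). For support vector machines this lowers the exponent from $2/3$ to $1/2$ and replaces $B$ by $R$.
* Both rates are optimal for the class of reweighting methods defined in Section 3.3, over the range of parameters stated in Theorem 4. The class contains the batch versions of gradient descent, L-BFGS, Newton's method, the bound methods of [2, 3, 4] and our method.
* If gradients are sampled as well, $\tilde O(1+\sqrt{ndR/(T\varepsilon)})$ effective passes suffice for log-linear models (Theorem 5).

Our bounds are polynomial in $1/\varepsilon$. At very high accuracy, methods with a logarithmic dependence on $\varepsilon$, such as [8] for the logistic loss, remain preferable.

The method rests on two changes to the usual bound iteration. First, each bound keeps its own width, and a width can at most halve from one stage to the next. This smooths the objective with a bias that decays geometrically. Second, the slope of each bound is slightly reduced. A nearly stationary point then certifies that the unknown solution is close in the norm given by the bounds. Keeping this distance small makes acceleration effective.

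The closest algorithm in structure is the homotopy method for $\ell_p$ regression of Bubeck, Cohen, Lee and Li [12]. It also runs a preconditioned accelerated method in stages, but it uses one smoothing width for all examples, and its cost grows with $T$. The reduction of slopes is a form of logarithmic barrier, and the use of a nearly feasible dual vector to bound an unknown solution is familiar from Chubanov's method [13]. For unit-capacity flows, Kathuria, Liu and Sidford [14] reach the same balance between iterations and additive error by solving an $\ell_p$ flow problem at each step. Our lower bound follows the span arguments used for first-order methods [15]. Lower bounds for second-order methods that access individual summands appear in [16].

Section 2 introduces the bounds and the algorithm. Section 3 proves the rates and their optimality, and Section 4 treats sampling. Arithmetic is exact throughout.

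## 2 Quadratic bound methods

Let $\Omega$ be a set of $n\ge2$ labels. Given examples $(x_j,y_j)$, features $\mathbf f_j(y)\in\mathbb R^d$ and base weights $h_j(y)>0$, the log-linear model and its objective are

$$p(y|x_j,\theta)=\frac{h_j(y)e^{\theta^\top\mathbf f_j(y)}}{Z_j(\theta)},\qquad \mathcal L_\eta(\theta)=-\frac1T\sum_{j=1}^T\log p(y_j|x_j,\theta)+\frac\eta2\|\theta\|^2, \tag{1}$$

where $Z_j$ is the partition function and $\eta\ge0$. We will write (1) in terms of scalar functions that have tight quadratic bounds.

Call an even convex function $\rho$ *admissible* if $\rho'(r)=r/\nu(r)$, where $\nu$ is positive, even, continuous and nondecreasing on $[0,\infty)$, and $\nu(r)\ge|r|$. We use the examples

$$\rho_\sigma(r)=|r|+\sigma e^{-|r|/\sigma},\qquad \nu(r)=\frac{|r|}{1-e^{-|r|/\sigma}}\le|r|+\sigma\qquad(\sigma>0).$$

The *bound of width* $u>0$ is

$$\Phi(r,u)=\frac{r^2}{2u}+\psi(u),\qquad \psi(u)=\sup_s\Big(\rho(s)-\frac{s^2}{2u}\Big).$$

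This is the classical half-quadratic construction [17]. For $\rho(r)=2\log\cosh(r/2)$ it gives the bound of [3].

**Lemma 1.** *Let $\rho$ be admissible.*

*(a) $\Phi(r,u)\ge\rho(r)$, with equality at $u=\nu(r)$.*

*(b) $\psi$ is convex, and $\Phi(r,u+s)\le\Phi(r,u)+s/2$ for $s\ge0$.*

*(c) Fix $r$ and $v>0$. Put $u=\max(v,\nu(r))$, $h=r/u$ and $\chi(s)=\psi(s)-h^2s/2$. Then*

$$\Phi(r',s)=hr'+\chi(s)+\frac{(r'-hs)^2}{2s}\quad\text{for all } r' \text{ and all } s>0, \tag{2}$$

*and $\chi(u)\le\chi(s)$ for all $s\ge v$.*

**Proof.** (a) The inequality holds by definition. If $u=\nu(r)$, the derivative $s/\nu(s)-s/u$ is nonnegative on $[0,|r|]$ and nonpositive beyond. So the supremum is attained at $s=|r|$.

(b) Since $\rho$ is convex and $1$-Lipschitz, $\rho(s)=\sup_{|g|\le1}(gs-\rho^*(g))$, where $\rho^*$ is its conjugate. Hence $\psi(u)=\sup_{|g|\le1}(ug^2/2-\rho^*(g))$. This is a supremum of affine functions with slopes in $[0,1/2]$.

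(c) Expanding the square gives (2). The convex function $\Phi(r,\cdot)$ is minimized at $\nu(r)$, so $u$ minimizes it on $[v,\infty)$. For $r'=r$, the last term of (2) vanishes to second order at $s=u$. Thus $\chi$ and $\Phi(r,\cdot)$ have the same one-sided derivatives at $u$, and $u$ also minimizes the convex function $\chi$ on $[v,\infty)$. ∎

Our general problem is to minimize

$$F(w)=\sum_{i}p_i\big[\rho(r_i(w))+c_ir_i(w)\big]+\tfrac12w^\top Qw,\qquad r_i(w)=a_i^\top w-b_i, \tag{3}$$

where $\rho$ is admissible, $p_i>0$, $\sum_ip_i=1$, $|c_i|\le1$ and $Q\succeq0$.

To put (1) in this form, we add one scalar $\tau_j$ per example, as in Bouchard's bound [18]. With $\rho_1$ the resulting representation is exact.

**Lemma 2.** *Let $r_{jy}=\log p(y|x_j,0)+\theta^\top(\mathbf f_j(y)-\mathbf f_j(y_j))-\tau_j$. Then*

$$1-\log p(y_j|x_j,\theta)=\min_{\tau_j}\Big[\sum_y\rho_1(r_{jy})+\sum_{y\ne y_j}r_{jy}\Big],$$

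*and the minimum is attained where $r_{jy}=\log p(y|x_j,\theta)$ for all $y$.*

**Proof.** The bracket is convex in $\tau_j$ and equals $\sum_y(\rho_1(r_{jy})+r_{jy})-r_{jy_j}$. For $r\le0$, the function $\rho_1(r)+r$ and its derivative both equal $e^r$. One value of $\tau_j$ makes $r_{jy}=\log p(y|x_j,\theta)\le0$ for all $y$. There the derivative in $\tau_j$ is $1-\sum_ye^{r_{jy}}=0$, and the value is as stated. ∎

Algorithm 1 minimizes (3). We write $\|w\|_H^2=w^\top Hw$. All objectives below are constant along the common kernel of $Q$ and the $a_i^\top$, so we may assume that $H$ is invertible.

---

**Algorithm 1: Accelerated Quadratic Bound (AQB)**

**Input:** a scale $U$ and an accuracy $0<\varepsilon\le U$. Set $w^0=0$ and $u_i^0=U$.

For stages $t=1,2,\dots$:

1. Put $\mu=\mu_t=(3/4)^tU$, $\ \kappa=\kappa_t=\mu_t/(12U)$ and $v_i=u_i^{t-1}/2+2\mu$.
2. Put $\nu_i(r)=\max(v_i,\nu(r))$, and let $G_i$ be an antiderivative of
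$$g_i(r)=\frac r{\nu_i(r)}\Big(1-\frac\mu{\nu_i(r)}\Big).$$
3. With $r_i=r_i(w)$, define
$$\varphi(w)=\sum_ip_i\Big[G_i(r_i)+c_ir_i+\frac{\kappa r_i^2}{2v_i}\Big]+\tfrac12w^\top Qw,\qquad H=\sum_i\frac{p_i}{v_i}a_ia_i^\top+Q.$$
4. Use Lemma 3 to find $w^t$ with
$$\|\nabla\varphi(w^t)\|_{H^{-1}}\le\tfrac\kappa4\|w^t-w^{t-1}\|_H. \tag{4}$$
5. Put $u_i^t=\nu_i(r_i(w^t))$. Stop if $18\mu\le\varepsilon$.

**Output:** the point among $w^0,w^1,\dots$ with the smallest value of $F$.

---

## 3 Convergence and optimality

An *iteration* consists of one gradient of $\varphi$, which takes one pass through the data, and one solve with the curvature matrix of the current stage.

### 3.1 General convergence theory

We first bound the cost of a stage, and then the progress that it makes.

**Lemma 3.** *The function $\varphi$ is $\kappa$-strongly convex and $2$-smooth in the norm $\|\cdot\|_H$. Given any $\tilde H$ with $H/2\preceq\tilde H\preceq2H$, condition (4) can be met with $O(\kappa^{-1/2})$ gradients and solves with $\tilde H$.*

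**Proof.** The function $g_i$ is odd. On $[0,\infty)$ it is the product of $\min(r/v_i,\rho'(r))$ and $1-\mu/\nu_i(r)$, which are nonnegative and nondecreasing. So $g_i$ is nondecreasing.

The map $u\mapsto(1-\mu/u)/u$ is nonincreasing for $u\ge2\mu$. Hence $g_i(r)/r$ is nonincreasing for $r>0$, and it is at most $1/v_i$. It follows that $g_i$ is $(1/v_i)$-Lipschitz. Since $\kappa\le1$, this proves the first claim.

We use two published results for an $L$-smooth convex function $f$ with minimizer $\hat w$, in any Euclidean norm. Here $C$ is an absolute constant.

* $N$ steps of Nesterov's method from $w$ give a function error of at most $CL\|w-\hat w\|^2/N^2$ [6].
* $N$ steps of the method OGM-G from $w'$ give a squared gradient norm of at most $CL(f(w')-f(\hat w))/N^2$ [19].

As suggested in [20], run them in succession. Apply them to $\varphi$ in the norm $\|\cdot\|_{\tilde H}$, starting at $w^{t-1}$. For some $N=O(\kappa^{-1/2})$ the result satisfies

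$$\|\nabla\varphi(w^t)\|_{H^{-1}}\le\tfrac\kappa5\|w^{t-1}-\hat w\|_H. \tag{5}$$

Strong convexity then gives $\|w^t-\hat w\|_H\le\frac15\|w^{t-1}-\hat w\|_H$. So $\|w^t-w^{t-1}\|_H\ge\frac45\|w^{t-1}-\hat w\|_H$, and (4) follows. ∎

The next lemma concerns a single term of (3), and we drop the index $i$. The second term on the left of (6) is gained by reducing the slope. It will control the distance to the reference point in the next stage.

**Lemma 4.** *Let $|r_0|\le u_0$, $v=u_0/2+2\mu$ and $\nu(r_*)\le U$. For any $r$, put $u=\max(v,\nu(r))$ and $m=(r_0+r_*)/2$. Then*

$$\Phi(r,u)+\frac{\mu r_*^2}{4Uu}\le g(r)(r-m)+\tfrac12\Phi(r_0,u_0)+\tfrac12\rho(r_*)+3\mu. \tag{6}$$

**Proof.** Take $h$ and $\chi$ from Lemma 1(c). Put $u_*=\nu(r_*)$ and $S=(r_*-hu_*)^2/(4u_*)$. By Lemma 1(c) and convexity,

$$\chi(u)\le\chi(v+u_*/2)\le\tfrac12\chi(2v)+\tfrac12\chi(u_*).$$

By (2) and Lemma 1(a, b), we also have

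$$\Phi(r,u)=hr+\chi(u),\qquad hr_*+\chi(u_*)=\rho(r_*)-2S,$$

$$hr_0+\chi(2v)\le\Phi(r_0,2v)\le\Phi(r_0,u_0)+2\mu.$$

Together these give

$$\Phi(r,u)\le h(r-m)+\tfrac12\Phi(r_0,u_0)+\tfrac12\rho(r_*)+\mu-S. \tag{7}$$

Now $h=g(r)+\mu h/u$. We have $|h|\le1$ and $|r_0|\le2u$, and the definition of $S$ gives $-hr_*/2\le S-r_*^2/(4u_*)$. Therefore

$$\frac{\mu h}u(r-m)=\mu h^2-\frac{\mu hr_0}{2u}-\frac{\mu hr_*}{2u}\le2\mu+\frac\mu uS-\frac{\mu r_*^2}{4u_*u}.$$

Substitute this into (7), and use $\mu\le u$ and $u_*\le U$. ∎

**Theorem 1.** *Suppose that $\nu(b_i)\le U$ for all $i$, and let $0<\varepsilon\le U$. Algorithm 1 uses $O(\log(2U/\varepsilon))$ stages and $O(\sqrt{U/\varepsilon})$ iterations in total. Its output $w$ satisfies $F(w)\le F(w^*)+\varepsilon$ for every $w^*$ such that $\nu(r_i(w^*))\le U$ for all $i$. The implied constants are absolute.*

**Proof.** The numbers $\kappa_t$ decrease geometrically, and the last is of order $\varepsilon/U$. Lemma 3 therefore gives the cost.

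For the accuracy, write $r_i^t=r_i(w^t)$, $r_i^*=r_i(w^*)$ and $q(w)=\sum_ip_ic_ir_i(w)+\frac12w^\top Qw$. Define

$$\Delta_t=\sum_ip_i\Phi(r_i^t,u_i^t)+q(w^t)-F(w^*),\qquad X_t=\sum_ip_i\frac{(r_i^t)^2}{u_i^t},\qquad Y_t=\sum_ip_i\frac{(r_i^*)^2}{u_i^t}.$$

By Lemma 1(a), $F(w^t)-F(w^*)\le\Delta_t$. We are done if some $\Delta_t$ is negative, so assume that none is. We show that the potential

$$P_t=\Delta_t+\kappa_t\big(\tfrac12X_t+3Y_t\big)$$

is at most $18\mu_t$, where $\mu_0=U$ and $\kappa_0=1/12$.

Initially $|r_i^0|,|r_i^*|\le U$ and $\Phi(r_i^0,U)\le\rho(0)+3U/2$. Hence $\Delta_0\le7U/2$ and $X_0,Y_0\le U$, so $P_0\le18U$.

Fix a stage $t\ge1$, and let $\bar w=(w^{t-1}+w^*)/2$. Since $|r_i^{t-1}|\le u_i^{t-1}$, Lemma 4 applies to every term. As $\mu/(4U)=3\kappa$, summing gives

$$\sum_ip_i\Phi(r_i^t,u_i^t)+3\kappa Y_t\le\Gamma+\tfrac12\sum_ip_i\big[\Phi(r_i^{t-1},u_i^{t-1})+\rho(r_i^*)\big]+3\mu, \tag{8}$$

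where

$$\Gamma=\big\langle\nabla\varphi(w^t)-\nabla\tilde q(w^t),\,w^t-\bar w\big\rangle,\qquad \tilde q(w)=q(w)+\frac\kappa2\sum_ip_i\frac{r_i(w)^2}{v_i}.$$

The quadratic $\tilde q$ has Hessian at least $\kappa H$. Put $\alpha=\|w^t-\bar w\|_H$ and $\beta=\frac12\|w^{t-1}-w^*\|_H$. By (4),

$$\Gamma\le\tfrac\kappa4(\alpha+\beta)\alpha+\tilde q(\bar w)-\tilde q(w^t)-\tfrac\kappa2\alpha^2\le\tilde q(\bar w)-\tilde q(w^t)+\tfrac\kappa{64}\|w^{t-1}-w^*\|_H^2.$$

We split the last norm into its two parts. The part coming from $Q$ is absorbed by the identity

$$q(\bar w)=\tfrac12q(w^{t-1})+\tfrac12q(w^*)-\tfrac18\|w^{t-1}-w^*\|_Q^2.$$

For the other part, use $1/u_i^t\le1/v_i\le2/u_i^{t-1}$ and

$$\frac{(a+b)^2}8+\frac{(a-b)^2}{64}=\frac{9a^2+14ab+9b^2}{64}\le\frac{10a^2+58b^2}{64},$$

with $a=r_i^{t-1}$ and $b=r_i^*$. The result is

$$\Gamma\le\tfrac12q(w^{t-1})+\tfrac12q(w^*)-q(w^t)-\tfrac\kappa2X_t+\tfrac\kappa{16}(5X_{t-1}+29Y_{t-1}).$$

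Insert this into (8). Since $\Delta_{t-1}\ge0$ and $\kappa_t\le\kappa_{t-1}$,

$$P_t\le\tfrac12\Delta_{t-1}+\tfrac58\kappa_t\big(\tfrac12X_{t-1}+3Y_{t-1}\big)+3\mu_t\le\tfrac58P_{t-1}+3\mu_t.$$

If $P_{t-1}\le18\mu_{t-1}=24\mu_t$, then $P_t\le18\mu_t$. At the last stage this gives $\Delta_t\le\varepsilon$. ∎

### 3.2 Rates for log-linear models and Lipschitz losses

The reference $\theta^*$ below need not be a minimizer, so the results also cover separable data with $\eta=0$.

**Theorem 2.** *Suppose that*

$$p(y|x_j,\theta)\ge e^{-R}\quad\text{for all } j,\ \text{all } y\in\Omega\ \text{and}\ \theta\in\{0,\theta^*\}. \tag{9}$$

*Given $R$ and $0<\varepsilon\le nR$, Algorithm 1 finds $\theta$ with $\mathcal L_\eta(\theta)\le\mathcal L_\eta(\theta^*)+\varepsilon$ in $O(\sqrt{nR/\varepsilon})$ iterations. It uses $O(\log(2nR/\varepsilon))$ curvature matrices.*

**Proof.** In (3), take $w=(\theta,\tau)$, $\rho=\rho_1$ and the residuals $r_{jy}$ of Lemma 2. Let $p_{jy}=1/(nT)$, $c_{jy}=\mathbf 1\{y\ne y_j\}$ and $w^\top Qw=(\eta/n)\|\theta\|^2$. Then $\min_\tau F=(\mathcal L_\eta+1)/n$.

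At $w=0$, and at $\theta^*$ with its optimal $\tau$, the residuals are log-probabilities and lie in $[-R,0]$. Apply Theorem 1 with $U=R+1$ and accuracy $\varepsilon/n$. Since (9) forces $R\ge\log2$, we have $U\le3R$. ∎

The extra variables do not enlarge the linear systems. Put $\omega_{jy}=1/(nTv_{jy})$ and $\omega_j=\sum_y\omega_{jy}$, and let $\bar{\mathbf f}_j=\sum_y\omega_{jy}\mathbf f_j(y)/\omega_j$. Then

$$\|(\theta,\tau)\|_H^2=\theta^\top\Sigma\theta+\sum_j\omega_j\big(\tau_j-\theta^\top(\bar{\mathbf f}_j-\mathbf f_j(y_j))\big)^2, \tag{10}$$

where

$$\Sigma=\sum_j\Sigma_j+\frac\eta nI,\qquad \Sigma_j=\sum_y\omega_{jy}(\mathbf f_j(y)-\bar{\mathbf f}_j)(\mathbf f_j(y)-\bar{\mathbf f}_j)^\top.$$

A solve with $H$ therefore reduces to a solve with the $d\times d$ matrix $\Sigma$. Like the matrix of [1, 2], it is a regularized sum of $Tn$ outer products.

**Theorem 3.** *Let $\mathcal L(\theta)=\frac1T\sum_j\ell_j(x_j^\top\theta)+\frac\eta2\|\theta\|^2$, where each $\ell_j$ is convex and $1$-Lipschitz. Suppose that $|x_j^\top\theta^*|\le R$ for all $j$. Given $R$ and $0<\varepsilon\le R$, Algorithm 1 finds $\theta$ with $\mathcal L(\theta)\le\mathcal L(\theta^*)+\varepsilon$ in $O(\sqrt{R/\varepsilon})$ iterations. It uses $O(\log(2R/\varepsilon))$ curvature matrices.*

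**Proof.** Interpolate $\ell_j$ linearly on a grid of $[-R,R]$ with spacing at most $\varepsilon/3$. Continue it with slope $-1$ on the left and $+1$ on the right. The resulting convex function is at least $\ell_j$ everywhere, and at most $\ell_j+\varepsilon/3$ on $[-R,R]$.

Up to a constant, this function equals $\sum_b\pi_{jb}|s-b|$. Here $b$ runs over the grid and $\pi_{jb}$ is half the jump in slope at $b$, so $\sum_b\pi_{jb}=1$. Replace $|\cdot|$ by $\rho_{\varepsilon/3}$, which raises the value by at most $\varepsilon/3$. This gives a problem of the form (3) with weights $\pi_{jb}/T$. Apply Theorem 1 with $U=3R$ and accuracy $\varepsilon/3$. ∎

All terms belonging to example $j$ share the vector $x_j$, so the grid adds only scalar work. For the hinge, absolute and quantile losses, the kink and the two endpoints suffice as grid points.

### 3.3 Optimality of the rates

Let $F_j$ be the $d\times n$ matrix with columns $\mathbf f_j(y)$. In the setting of Theorem 3, let $F_j=x_j$. A *reweighting method* builds subspaces $\{0\}=E_0\subseteq E_1\subseteq\cdots$ of $\mathbb R^d$. In round $t$ it forms

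$$\Sigma=\sum_jF_jW_jF_j^\top+\lambda I,\qquad g=\sum_jF_j\mathbf c_j+\theta', \tag{11}$$

with symmetric matrices $W_j$, vectors $\mathbf c_j$, a scalar $\lambda\ge0$ and some $\theta'\in E_{t-1}$. It obtains $E_t$ by adjoining $g,\Sigma g,\Sigma^2g,\dots$ to $E_{t-1}$. After $k$ rounds it may output any point of $E_k$.

There is one restriction. Two examples must receive the same $(W_j,\mathbf c_j)$ if they have the same label and base weights (or the same loss function), and the same scores $F_j^\top\theta$ for every $\theta\in E_{t-1}$.

The definition allows exact and truncated solves, momentum, line searches and exact minimization over $E_t$. Algorithm 1 with $\tilde H=H$ is a reweighting method that uses one round per iteration. Indeed, eliminating $\tau$ by (10) gives a system of the form (11). By induction, examples that have not yet been distinguished have equal widths and equal $\tau_j$.

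The definition excludes methods that sample individual examples or compute their leverage scores.

**Theorem 4.** *Let $k\ge1$ and $\eta=0$.*

*(a) If $n\ge2$ and $20\log(15k)\le R\le k^2/n$, there are a log-linear problem in dimension $k+1$ and a vector $\theta^*$ satisfying (9) such that the output of every $k$-round reweighting method has*

$$\mathcal L_0(\theta)-\mathcal L_0(\theta^*)\ge10^{-5}\,nR/k^2.$$

*(b) If $6\le R\le k^2$, there are a problem with the hinge loss and a vector $\theta^*$ with $|x_j^\top\theta^*|\le R$ such that every such output has $\mathcal L(\theta)-\mathcal L(\theta^*)\ge R/(1600k^2)$.*

The construction reveals one coordinate per round, whatever the weights. We write $z_\pm=\max(\pm z,0)$.

**Lemma 5.** *Let $J$ be an integer with $2\le J\le k^2$, and put $\delta=J/(400k^2)$. There are a finite set $\mathcal X$ with the uniform distribution, a filtration $(\mathcal F_t)$, a map $x:\mathcal X\to\mathbb R^{k+1}$ and disjoint sets $A,S\subset\mathcal X$ with the following properties.*

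*(i) The sum of the coordinates of $x$ lies in $[1,J+2]$.*

*(ii) For $t\le k$, the coordinate $x^{(t)}$ is $\mathcal F_t$-measurable. For $i\le t<l$,*

$$E[x^{(l)}\mid\mathcal F_{t-1}]=E[x^{(i)}x^{(l)}\mid\mathcal F_{t-1}]=0.$$

*(iii) $\Pr(A)\ge1/2$ and $\Pr(S)=\delta/2$. Every linear combination $z$ of $x^{(1)},\dots,x^{(k)}$ has a constant value $z_0$ on $A$, and $E[z_-\mathbf 1_S]\ge\frac\delta2(z_0)_+$.*

**Proof.** Let $|\mathcal X|=800Jk^3$. For $t=1,\dots,k$, choose disjoint sets $B_t$ of size $400k^2$ and $S_t$ of size $J^2$. Let $A_t$ be what remains after the first $t$ pairs are removed, and let $\mathcal F_t$ be generated by those pairs. Put $A=A_k$ and $S=\bigcup_tS_t$. These have the stated probabilities, and

$$\alpha_t=\frac{|B_t|}{|A_{t-1}|}\le\frac1{Jk},\qquad \pi_t=\frac{|S_t|}{|A_{t-1}|}\le\frac1{400k}.$$

Define

$$D_t=J(\mathbf 1_{B_t}-\alpha_t\mathbf 1_{A_{t-1}}),\qquad \xi_t=-\gamma_t(\mathbf 1_{S_t}-\pi_t\mathbf 1_{A_{t-1}}),\qquad \gamma_t=10k\sqrt{\frac{1-\alpha_t}{1-\pi_t}}\in[7k,11k].$$

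Given $\mathcal F_{t-1}$, the variables $D_t/2$ and $\xi_t$ have mean zero and equal variance. The martingale $M_t=2+\sum_{s\le t}D_s$ takes values in $[1,J+2]$. Put

$$\zeta_0=0,\qquad \zeta_t=M_{t-1}+\tfrac12D_t+\xi_t\quad(1\le t\le k),\qquad \zeta_{k+1}=M_k,$$

and let $x^{(t)}=\zeta_t-\zeta_{t-1}$. The coordinates sum to $M_k$, which proves (i).

For $l>t$ we have $E[\zeta_l\mid\mathcal F_t]=M_t$. So $E[x^{(l)}\mid\mathcal F_t]$ is zero if $l>t+1$, and it equals $D_t/2-\xi_t$ if $l=t+1$. Given $\mathcal F_{t-1}$, this last variable has mean zero. It is also orthogonal to $D_t/2+\xi_t$, because the two variances agree. Up to $\mathcal F_{t-1}$-measurable terms, $x^{(i)}$ is zero for $i<t$ and is $D_t/2+\xi_t$ for $i=t$. This proves (ii).

For (iii), fix $1\le s\le k$. The function $\zeta_s$ takes the following values:

* a constant $e_s\in[1,3]$ on $A$ and on each $S_t$ with $t>s$;
* the value $e_s-\gamma_s$ on $S_s$;
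* the value $m_t=M_t|_{S_t}\in[1,2]$ on each $S_t$ with $t<s$.

Define $\beta_1,\dots,\beta_k$ recursively by

$$\beta_s\gamma_s=\Big(1-\sum_{1\le t<s}\beta_t\Big)e_s+\sum_{1\le t<s}\beta_tm_t.$$

By induction $0<\beta_s\le3/(7k)\le1/(2k)$, so $\beta_0=1-\sum_{t\ge1}\beta_t\ge1/2$.

Let $z_t$ be the value of $z$ on $S_t$. The recursion says that $\sum_{t=0}^k\beta_tz_t=0$ when $z=\zeta_s$. The same then holds for every $z$ in the span of $\zeta_1,\dots,\zeta_k$, which is the span of $x^{(1)},\dots,x^{(k)}$. Hence $\sum_{t\ge1}(z_t)_-\ge k(z_0)_+$. Multiplying by $\Pr(S_t)=\delta/(2k)$ gives (iii). ∎

**Proof of Theorem 4.** (a) Put $R_J=5J\log(400k^2/J)$. The hypotheses give $R_2\le R<R_{k^2}$. Let $J$ be the largest integer in $[2,k^2]$ with $R_J\le R$. Since $R_{J+1}\le\frac32R_J$, we have $R_J\ge2R/3$. Put $\Lambda=\log(1/\delta)>1$ and $n'=n-1$. Then

$$n\delta\Lambda=\frac{nR_J}{2000k^2}\le1.$$

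Take one example for each tuple $(\omega_1,\dots,\omega_{n'})\in\mathcal X^{n'}$. Its base weights are $1$, its observed label is $0$, and its features are $\mathbf f(0)=0$ and $\mathbf f(y)=-x(\omega_y)$. With $z=\theta^\top x$,

$$\mathcal L_0(\theta)=E\log\Big(1+\sum_{y=1}^{n'}e^{-z(\omega_y)}\Big).$$

Let $\theta^*=2\Lambda(1,\dots,1)$. By (i), $\mathcal L_0(\theta^*)\le n'\delta^2\le n'\delta\Lambda/16$. At $0$ and at $\theta^*$, every label has probability at least $e^{-4J\Lambda}/n$. This is at least $e^{-R}$, because $\log n\le\Lambda$. So (9) holds.

We claim that $E_t$ is contained in the span of the first $t$ coordinate vectors. Suppose that this holds for $t-1$. Then the choices $(W_j,\mathbf c_j)$ in round $t$ are measurable for the product of $n'$ copies of $\mathcal F_{t-1}$. By (ii), $g$ vanishes beyond coordinate $t$. Also $\Sigma_{il}=0$ for $i\le t<l$. Here terms with equal labels vanish by the second identity in (ii), and terms with different labels vanish by independence and the first identity. Every $\Sigma^mg$ therefore lies in the required span, which proves the claim.

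Thus (iii) applies to the output. There are two cases.

*Case $z_0\ge\Lambda/2$.* The loss of an example is at least $\max_yz(\omega_y)_-$. Considering the examples with exactly one coordinate in $S$ gives

$$\mathcal L_0(\theta)\ge n'(1-\delta/2)^{n'-1}E[z_-\mathbf 1_S]\ge n'\delta\Lambda/8.$$

*Case $z_0<\Lambda/2$.* Let $K$ count the coordinates that lie in $A$, so that $EK\ge n'/2$. By concavity, $\log(1+Ka)\ge(K/n')\log(1+n'a)$ for $a\ge0$. Since $e^{-z_0}\ge\sqrt\delta\ge\delta\Lambda$,

$$\mathcal L_0(\theta)\ge\tfrac12\log(1+n'\delta\Lambda)\ge n'\delta\Lambda/4.$$

In both cases the excess loss is at least

$$\frac{n'\delta\Lambda}{16}=\frac{n'R_J}{32000k^2}\ge\frac{nR}{96000k^2}.$$

(b) Take $J=\lfloor R\rfloor-2\ge R/2$. Use the examples $x(\omega)$, $\omega\in\mathcal X$, with loss $(1-\theta^\top x)_+$. By (i), the vector $\theta^*=(1,\dots,1)$ has zero loss and predictions in $[1,R]$. The same induction shows that (iii) applies to the output. Its loss is therefore at least

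$$\tfrac12(1-z_0)_++\tfrac\delta2(z_0)_+\ge\frac\delta2\ge\frac R{1600k^2}.\qquad∎$$

## 4 Implementation details

The proof of Theorem 1 uses the inner solver only through (4). Sampling can therefore be introduced without changing that proof. In this section $\tilde O$ hides powers of $\log(2TndR/\varepsilon)$, and results hold with probability at least $0.9$.

### 4.1 Curvature batches

The matrix $\sum_j\Sigma_j$ in (10) is a sum of $Tn$ rank-one terms. Leverage score sampling selects and reweights $\tilde O(d)$ of them so as to approximate the sum within a factor $2$ in the semidefinite order. Such a sample can be found in $\tilde O(Tnd+d^3)$ operations [21]. Substituting it in (10) gives a matrix $\tilde H$ for Lemma 3.

One batch and one factorization serve for a whole stage. Theorem 2 is therefore attained with

$$\tilde O\big((Tnd+d^2)\sqrt{nR/\varepsilon}+d^3\big)$$

operations, counting an exponential or a logarithm as one operation. As in [1], the gradient uses a large batch and the curvature a small one.

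### 4.2 Gradient batches

When $T$ is much larger than $d$, it also pays to sample the gradients. We combine preconditioning with variance reduction, as is done for $\ell_p$ regression in [12]. An *effective pass* is $T$ visits to individual examples. A visit may include a one-dimensional minimization over $\tau_j$.

**Theorem 5.** *Under the hypotheses of Theorem 2, its accuracy is reached with probability at least $0.9$ in*

$$\tilde O\Big(1+\sqrt{\frac{ndR}{T\varepsilon}}\Big)$$

*effective passes. Under the hypotheses of Theorem 3, the same holds with $n$ replaced by $1$.*

**Proof.** We use the guarantee for Katyusha with importance sampling [22]. Consider a sum of $T$ convex functions with smoothness constants $L_j$, plus a $\kappa$-strongly convex term with a computable proximal map. The method reduces the expected error by a factor $\gamma$ using $O((T+\sqrt{T\sum_jL_j/\kappa})\log(1/\gamma))$ component gradients.

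Fix a stage. Let $\varphi_j(\theta)$ be the minimum over $\tau_j$ of the terms of $\varphi$ that belong to example $j$. Apply the decomposition (10) and the proof of Lemma 3 to this example. They show that $\varphi_j(\theta)-\frac\kappa2\theta^\top\Sigma_j\theta$ is convex, with curvature at most $2\Sigma_j$.

In the norm $\|\cdot\|_\Sigma$, this function has smoothness constant at most $L_j=2\operatorname{tr}(\Sigma^{-1}\Sigma_j)$, and $\sum_jL_j\le2d$. The subtracted quadratics and the regularizer add up to a $\kappa$-strongly convex quadratic. Two passes compute $\Sigma$ and all the $L_j$.

Let $\hat w$ minimize $\varphi$. By $2$-smoothness, the initial error is at most $\|w^{t-1}-\hat w\|_H^2$, and $\|\nabla\varphi\|_{H^{-1}}^2$ is always at most four times the current error. Reducing the error by the factor $\kappa^2/100$ therefore gives (5), and hence (4).

If there are $K$ stages, take $\gamma=\kappa^2/(1000K)$. By Markov's inequality, all stages succeed with probability at least $0.9$. Summing the costs proves the first claim. For the second, group the terms of each example in the same way. No minimization over $\tau_j$ is needed. ∎

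In particular, polylogarithmically many effective passes suffice once $T\ge ndR/\varepsilon$. This is consistent with Theorem 4, because the sampled method is not a reweighting method.

## 5 Conclusions

The optimal error of $k$ rounds of reweighted least squares is $\Theta(nR/k^2)$ for log-linear models and $\Theta(R/k^2)$ for convex Lipschitz losses, over the ranges in Theorem 4. Quadratic bounds attain these rates once their widths shrink gradually and their slopes are slightly reduced. Within this class, exact Hessians give no further worst-case gain, and nonsmoothness of the loss does not slow the rate.

Our results are theoretical, and we have not tuned the constants or run experiments. We leave open whether a bound on the Euclidean norm of the solution permits a smaller exponent for the loss itself, and whether the same control of widths helps in latent variable models.
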